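\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{{\bm{\delta}}}
\newcommand{\hmin}{h_{\min}}
\newcommand{\hmax}{h_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{Tr}

\title{A short termination proof for adaptive boundary tracking of reachable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rieger and Wawryk proved that their adaptive algorithm for the boundaries of
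reachable sets meets any prescribed a priori error tolerance in finite time.
We give a short direct proof under their assumptions: a bounded Lipschitz
right-hand side with compact convex values, a compact path-connected initial set,
and boundary dimension at least one.
For a fixed cost estimator and starting mesh, the proof also shows that
$O(1/\eps)$ subdivisions suffice as the tolerance $\eps$ tends to zero.
\end{abstract}

\textbf{Mathematics Subject Classification:} 93B03, 65L50.

\textbf{Keywords:} Differential inclusions; Reachable sets; Boundary tracking;
Greedy refinement; Termination.

\section{Introduction}

The states to which a control system can be steered at a given time form its
reachable set, which as a rule has to be computed numerically.
For linear systems one can exploit convexity \cite{Girard}.
For nonlinear systems there are methods based on linearization \cite{Rungger},
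on optimal control \cite{Baier}, and on the set-valued Euler scheme on a grid
\cite{Beyn}.
The Euler scheme can be accelerated by propagating only boundaries
\cite{Rieger:boundary}, or by adapting the time steps and grids \cite{RW:Euler}.

\medskip

Rieger and Wawryk \cite{RW} combined these two techniques.
Their algorithm repeatedly bisects the time step with the best ratio of the
decrease in an error bound $E$ to the increase in a cost estimator $C$.
Their main result \cite[Theorem 6.7]{RW} says that it terminates for every
tolerance and returns the boundaries of the discrete reachable sets.
The proof, which is the only one we know of, derives a contradiction from the
limiting behavior of an infinite run.
It requires a quantified decrease of $E$ and an upper bound for the increase of
$C$ at \emph{every} index of the mesh.
Both take lengthy case distinctions, and the first is delicate: a bisection can
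create a change of grid whose error cancels the gain to leading order.

\medskip

In this paper, we prove the same theorem, for the same algorithm and under the
same assumptions (see Sections \ref{sec:reach} and \ref{sec:estimators}),
by establishing these two bounds at \emph{one} index only, namely the last one
with the largest step size $\hmax$.
There the cancellation cannot occur.
Bisecting this step gains at least a multiple of $\hmax^2$.
Bisecting a step of the smallest size $\hmin$ gains at most a multiple of
$\hmin\hmax$, and up to a constant factor it is no cheaper.
So whenever the algorithm, working towards a tolerance $\eps$, prefers a smallest
step, we have
\[\eps<E\lesssim\hmax\lesssim\hmin.\]
This bounds the step sizes from below, and hence the number of bisections from
above.
We need neither the monotonicity of $E$ nor any limit argument, and for a fixed
cost estimator and starting mesh we obtain the bound $O(1/\eps)$ on the number
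of bisections, which is not contained in \cite{RW}.

\medskip

The idea of comparing a selected finest step with a coarse competitor comes from
\cite{RW:Euler,RW}, and two of our estimates are restatements of Lemmas 6.3 and
6.5 in \cite{RW}, which we reprove.
Our contribution is the choice of the competitor, together with the use of an
\emph{upper} bound on the gain of the selected step in place of a convergence
argument.

\medskip

Sections \ref{sec:notation} and \ref{sec:reach} fix the setting.
Section \ref{sec:boundary} verifies that a boundary tracking step is correct.
For this, \cite{RW} refers to an inspection of the proof in
\cite{Rieger:boundary}, and we write out the relevant argument of Rieger so as
not to depend on any statement from \cite{RW}.
The termination proof is in Sections \ref{sec:scheme} and \ref{sec:main}.

\section{Notation}\label{sec:notation}

For indices, $[i,j]$ stands for $\{i,\ldots,j\}$.
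Distances in $\R^d$ refer to the maximum norm $\|\cdot\|$.
For $A\subset\R^d$ and $\alpha,\rho>0$ we put
\[B_\alpha(A):=\{x:\dist(x,A)\le\alpha\},\quad
\Delta_\rho:=\rho\Z^d,\quad
\pi^\alpha_\rho(A):=B_\alpha(A)\cap\Delta_\rho.\]
A \emph{chain} is a finite sequence in $\Delta_\rho$ whose consecutive points are
at most $\rho$ apart, and a set is \emph{chain-connected} if any two of its points
are joined by a chain inside it.
The image of a set under a set-valued map is the union of the images of its points.

\section{Reachable sets and the Euler scheme}\label{sec:reach}

Let $L,P,T>0$. As in \cite{RW}, we study the inclusion
\[\dot x(t)\in F(x(t))\ \text{ for almost all }t\in(0,T),\qquad x(0)\in X_0,\]
under the following standing assumptions.
The set $X_0\subset\R^d$ is nonempty, compact and path-connected.
The values of $F$ are nonempty compact convex subsets of $B_P(\{0\})$, and $F$ is
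$L$-Lipschitz in the Hausdorff distance.
The reachable set $\mc{R}^F(t)$ consists of the values at time $t$ of all
absolutely continuous solutions.

We write
\begin{gather*}
\phi_h(x):=x+hF(x),\qquad \alpha(h,\rho):=(1+Lh)\tfrac\rho2,\\
\Phi^\alpha_{h,\rho}(x):=\pi^\alpha_\rho(\phi_h(x)),\qquad
\Phi^{\partial,\alpha}_{h,\rho}(x):=\pi^\alpha_\rho(\partial\phi_h(x)).
\end{gather*}
With $\alpha=\alpha(h,\rho)$, the Euler step from $\Delta_\rho$ to
$\Delta_{\rho'}$ is
\[\Phi_{h,\rho,\rho'}(M):=\begin{cases}
\Phi^\alpha_{h,\rho'}(M),&\rho'\le\rho,\\
\pi^{\rho'/2}_{\rho'}(\Phi^\alpha_{h,\rho}(M)),&\rho'>\rho.
\end{cases}\]

The next definition describes the meshes of \cite[Definition 5.1]{RW}.
We merely encode the initial grid size $\rho_0$ by an additional number $h_0$,
which is not a time step.

\begin{definition}
The set $\aleph$ of admissible discretizations consists of all vectors
$\dd=(h_0,\ldots,h_n)$ with $n\ge1$ and entries in $(0,\frac1{4L}]$ such that
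$h_1+\cdots+h_n=T$ and every ratio $h_i/h_j$ is an integer power of $2$.
The associated nodes and grid sizes are
\[t_k:=h_1+\cdots+h_k,\qquad\rho_k:=2LPh_k^2,\qquad k\in[0,n],\]
and the discrete reachable sets are
\begin{equation}\label{eq:recursion}
\mc{R}^F_\dd(0):=\pi^{\rho_0/2}_{\rho_0}(X_0),\qquad
\mc{R}^F_\dd(k):=\Phi_{h_k,\rho_{k-1},\rho_k}(\mc{R}^F_\dd(k-1)).
\end{equation}
\end{definition}

The following covering argument is taken from
\cite[Lemmas 10 and 11]{Rieger:boundary}.

\begin{lemma}\label{lem:connected}
If $A\ne\emptyset$ is compact, $\alpha\ge\rho/2$ and $B_\alpha(A)$ is connected,
then $\pi^\alpha_\rho(A)$ is nonempty, finite and chain-connected.
All sets $\mc{R}^F_\dd(k)$ have these three properties.
\end{lemma}

\begin{proof}
The bounded set $B_\alpha(A)$ is a union of closed cubes of side at least $\rho$,
so it is covered by the open balls of radius $\rho$ around the points of
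$\pi^\alpha_\rho(A)$.
Two of these balls meet only if their centers are at most $\rho$ apart, which
proves the first claim.
The second follows by induction. Indeed, if $\|x-x'\|\le\rho$, then the convex sets
$B_{\alpha(h,\rho)}(\phi_h(x))$ and $B_{\alpha(h,\rho)}(\phi_h(x'))$ intersect,
and so do $B_{\rho'/2}(\{x\})$ and $B_{\rho'/2}(\{x'\})$ for $\rho'>\rho$.
\end{proof}

\section{Boundary tracking between different grids}\label{sec:boundary}

Let $M\subset\Delta_\rho$ be finite and nonempty.
Its boundary $D_0$ consists of the points of $M$ at distance $\rho$ from
$\Delta_\rho\setminus M$.
For $i\ge1$, its layers $D_{-i}$ and $D_i$ consist of the points of $M$ and of
$\Delta_\rho\setminus M$, respectively, at distance $i\rho$ from $D_0$.
The pair $\tr_\rho(M):=(D_0,D_1)$ determines $M$: a grid point $x$ lies in $M$
exactly if the sequence $x,x+\rho e_1,x+2\rho e_1,\ldots$ meets $D_0\cup D_1$,
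and does so first in $D_0$.

\begin{algo}[{boundary step, \cite[Algorithm 1]{RW}}]\label{alg:step}
The input consists of $h$, $\rho$, $\rho'$ and $(D_0,D_1)=\tr_\rho(M)$.
Find the adjacent layers $D_{-1}$ and $D_2$, set $\tilde\rho:=\min(\rho,\rho')$,
$\alpha:=\alpha(h,\rho)$ and $\kappa:=2(1+Lh)(\frac{\alpha}{1-Lh}+\rho)$, and form
\begin{align*}
W_0&:=\big(\Phi^{\partial,\alpha+\kappa}_{h,\tilde\rho}(D_0)
\cap\Phi^\alpha_{h,\tilde\rho}(D_0)\big)
\cup\Phi^{\partial,\alpha}_{h,\tilde\rho}(D_{-1}),\\
W_1&:=\Phi^{\partial,\alpha}_{h,\tilde\rho}(D_1\cup D_2),\\
\tilde D_1&:=\{y\in W_1:\dist(y,W_0)=\tilde\rho\},\\
\tilde D_0&:=\{y\in W_0:\dist(y,\tilde D_1)=\tilde\rho\}.
\end{align*}
If $\rho'\le\rho$, return $(\tilde D_0,\tilde D_1)$.
Otherwise return its image under
$\tr_{\rho'}\circ\,\pi^{\rho'/2}_{\rho'}\circ\tr_\rho^{-1}$
(see \cite{RW:grid} for an efficient implementation on nested grids).
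Record the counts $\hat c_R:=\sum_{i=-1}^2\#D_i$ and
\[\hat c_F:=\sum_{x\in D_{-1}\cup D_1\cup D_2}
\#\Phi^{\partial,\alpha}_{h,\tilde\rho}(x)
+\sum_{x\in D_0}\#\big(\Phi^{\partial,\alpha+\kappa}_{h,\tilde\rho}(x)
\cap\Phi^\alpha_{h,\tilde\rho}(x)\big).\]
\end{algo}

We quote one fact about the fixed points of the convex-valued contraction
$x\mapsto y-hF(x)$. It goes back to Nadler \cite{Nadler} and Ricceri
\cite{Ricceri}, and it plays no role in the analysis of the refinement.

\begin{lemma}[{\cite[Propositions 1 and 3]{Rieger:boundary}}]\label{lem:fixed}
If $Lh<1$ and $x,y\in\R^d$, then $Z(y):=\{z:y\in\phi_h(z)\}$ is path-connected
and contains a point at distance at most $\dist(y,\phi_h(x))/(1-Lh)$ from $x$.
\end{lemma}

The next proof follows \cite[Propositions 5--7 and Theorem 8]{Rieger:boundary}.

\begin{proposition}\label{prop:step}
For $0<h\le\frac1{4L}$ and finite nonempty $M\subset\Delta_\rho$,
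Algorithm \ref{alg:step} returns $\tr_{\rho'}(\Phi_{h,\rho,\rho'}(M))$, and
$\hat c_R,\hat c_F\ge1$.
\end{proposition}

\begin{proof}
Let $N:=\Phi^\alpha_{h,\tilde\rho}(M)$ and $(N_0,N_1):=\tr_{\tilde\rho}(N)$.
Clearly $W_0\subset N$. It suffices to prove
\begin{equation}\label{eq:inclusions}
N_0\subset W_0,\qquad N_1\subset W_1,\qquad W_1\cap N\subset W_0,
\end{equation}
since then $\tilde D_1=N_1$, $\tilde D_0=N_0$ and $\hat c_F\ge\#N_1\ge1$, while
$\hat c_R\ge\#D_0\ge1$.

As $\phi_h(x)$ is convex, the distance from $y$ to $\partial\phi_h(x)$, taken with
a negative sign inside $\phi_h(x)$, equals
\[f(y,x):=\max_{\|\xi\|_1=1}\ \min_{z\in\phi_h(x)}\xi\cdot(y-z).\]
This function is $1$-Lipschitz in $y$ and $(1+Lh)$-Lipschitz in $x$.
In particular, moving $x$ by at most $\rho/2$ changes it by at most $\alpha$.

Let $y\in N_0$ and $y'\in N_1$ with $\|y-y'\|=\tilde\rho$; every point of
$N_0\cup N_1$ belongs to such a pair.
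Choose $x\in M$ with $f(y,x)\le\alpha$.
Since $f(y',x)>\alpha$ and $\tilde\rho\le\rho\le2\alpha$, we have
$|f(y,x)|\le\alpha$ and $f(y',x)\le\alpha+\rho$.
By Lemma \ref{lem:fixed} and the intermediate value theorem, $f(y',\cdot)$ has a
zero within $\frac{\alpha+\rho}{1-Lh}\le\frac{13}{6}\rho$ of $x$.
Rounding it gives $z\in\Delta_\rho$ with $|f(y',z)|\le\alpha$ and $\|z-x\|<3\rho$,
and $z\notin M$ because $y'\notin N$.
Thus a chain of at most two steps leads from $x\in M$ to $z\notin M$, so
$x\in D_{-1}\cup D_0$ and $z\in D_1\cup D_2$.
Hence $y\in W_0$ and $y'\in W_1$.

Now let $y\in W_1\cap N$.
Choose $x\in M$ with $f(y,x)\le\alpha$ and $z\in D_1\cup D_2$ with
$|f(y,z)|\le\alpha$.
From $\dist(z,D_0)\le2\rho$ and $\kappa\ge2(1+Lh)\rho$ we get
$y\in\Phi^{\partial,\alpha+\kappa}_{h,\tilde\rho}(D_0)$.
By Lemma \ref{lem:fixed}, there is a path $\Gamma$ in $Z(y)$ whose ends are within
$\frac{\alpha}{1-Lh}<\rho$ of $x$ and $z$.
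The set $\pi^{\rho/2}_\rho(\Gamma)$ is chain-connected by Lemma
\ref{lem:connected}, and its distance from $x$ and from $z$ is less than $2\rho$,
hence at most $\rho$.
So $f(y,\cdot)\le\alpha$ along a chain from $x$ to $z$.
This chain meets $D_0$, whence $y\in\Phi^\alpha_{h,\tilde\rho}(D_0)$.
This completes the proof of \eqref{eq:inclusions}.
\end{proof}

\section{The subdivision scheme}\label{sec:scheme}

For $\dd\in\aleph$ and $j\in[0,n]$, the subdivision $\psi[\dd;j]$ replaces the
entry $h_j$ with two copies of $h_j/2$ if $j\ge1$, and with one copy if $j=0$.
The result is again in $\aleph$.
For a function $G$ on $\aleph$ we write
$\Delta G(\dd;j):=G(\psi[\dd;j])-G(\dd)$, and we set
\[\hmin=\hmin(\dd):=\min_{j\in[0,n]}h_j,\qquad
\hmax=\hmax(\dd):=\max_{j\in[0,n]}h_j.\]

\begin{algo}[{subdivision, \cite[Algorithm 3]{RW}}]\label{alg:refine}
The input consists of $\eps>0$, $\dd\in\aleph$ and $C,E:\aleph\to(0,\infty)$.
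While $E(\dd)>\eps$, replace $\dd$ with $\psi[\dd;k]$, where $k$ minimizes
\begin{itemize}
\item[i)] $j\mapsto\Delta E(\dd;j)/\Delta C(\dd;j)$, if $\Delta C(\dd;j)>0$ for all $j$,
\item[ii)] $j\mapsto\Delta C(\dd;j)$, otherwise.
\end{itemize}
Ties may be broken arbitrarily. Return the final $\dd$.
\end{algo}

We call an iteration \emph{critical} if the selected index satisfies $h_k=\hmin$.
The following observations hold for arbitrary $C$ and $E$.

\begin{lemma}\label{lem:scheme}
Algorithm \ref{alg:refine} has the following properties.
\begin{itemize}
\item[a)] A critical iteration halves $\hmin$, and any other leaves it unchanged.
\item[b)] If $\hmin\ge\lambda>0$ throughout a run, then the run has at most
$\frac T\lambda+\log_2\frac1{4L\lambda}$ iterations.
\item[c)] If the selected index satisfies $\Delta C(\dd;k)>0$, then for all
$j\in[0,n]$ we have $\Delta C(\dd;j)>0$ and
\[-\Delta E(\dd;j)\le\frac{\Delta C(\dd;j)}{\Delta C(\dd;k)}\,\big(-\Delta E(\dd;k)\big).\]
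\end{itemize}
\end{lemma}

\begin{proof}
a) If $h_k>\hmin$, then $h_k\ge2\hmin$.
b) Each iteration either increases $n\le T/\lambda$ by one or halves
$h_0\in[\lambda,\frac1{4L}]$.
c) Rule ii) selects an index with $\Delta C(\dd;k)\le0$, so rule i) was used.
\end{proof}

\begin{remark}\label{rem:abstract}
Although we do not use it, the abstract termination theorem
\cite[Theorem 5.7]{RW} also follows quickly.
Its hypotheses are that for all $\dd$, all $j$ and all $k$ with $h_k=\hmin$,
\begin{gather*}
E(\dd)\le\omega_1(\max\nolimits_i\rho_i),\qquad
\Delta E(\dd;j)\le-\omega_2(\rho_j),\\
\Delta C(\dd;k)>0,\qquad
\Delta C(\dd;j)\le\omega_4(\rho_j)\Delta C(\dd;k),
\end{gather*}
where the $\omega_i$ are continuous and positive on $(0,\infty)$, $\omega_1$ and
$\omega_2$ tend to $0$ at $0$, and $\omega_2$ is strictly increasing.
Choose $s\in(0,\frac P{8L}]$ with $\omega_1\le\eps$ on $(0,s)$, and let $\Omega$ be
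the maximum of $\omega_4$ on $[s,\frac P{8L}]$.
In every iteration, the largest $\rho_j$ lies in this interval.
By c), a critical iteration lowers $E$ by at least $\omega_2(s)/\Omega$.
As $E$ is positive and never increases, only finitely many iterations are critical,
and a) and b) give termination.
\end{remark}

\section{Termination of adaptive boundary tracking}\label{sec:main}

\subsection{The error bound, the cost estimator and the algorithm}
\label{sec:estimators}

Let $d_R$ be the largest dimension of a set $\mc{R}^F(t)$, and $d_F$ the largest
dimension of a value of $F$ on these sets, both capped at $d-1$.
As in \cite{RW}, we assume $d_R\ge1$.
We use nothing about these numbers except $d_R\ge1$ and $d_F\ge0$.
Put
\[w(t):=e^{L(T-t)},\qquad
\theta(s):=(1+s)\big(\tfrac{1+s}{1-s}+6\big),\qquad
\sigma(h,\rho):=\tfrac\rho4\,\theta(Lh).\]
For a continuous weight $v:[0,T]\to(0,\infty)$, the a priori error bound and the
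cost estimator of \cite{RW} are
\begin{align*}
E(\dd)&:=\tfrac{\rho_0}2w(0)+\sum_{k=1}^nw(t_k)\Big[(e^{Lh_k}-1)
\big(Ph_k+\tfrac{(1+Lh_k)^2}{Lh_k}\tfrac{\rho_{k-1}}2\big)
+\tfrac{\rho_k}2\mathbf{1}_{\rho_{k-1}<\rho_k}\Big],\\
C(\dd;v)&:=\sum_{k=1}^{n}
\frac{4v(t_{k-1})\,h_k^{d_F}\,\sigma(h_k,\rho_{k-1})}
{\rho_{k-1}^{d_R}\min(\rho_{k-1},\rho_k)^{d_F+1}}.
\end{align*}

\begin{algo}[{adaptive boundary tracking, \cite[Algorithms 2 and 4]{RW}}]
\label{alg:main}
The input consists of tolerances $\eps_1>\cdots>\eps_{\ell_{\max}}>0$.
Start with $n=\lceil4LT\rceil$ and $\dd=(T/n,\ldots,T/n)$.
For $\ell=0,\ldots,\ell_{\max}$, do the following.
\begin{itemize}
\item[i)] Starting from $\tr_{\rho_0}(\pi^{\rho_0/2}_{\rho_0}(X_0))$, apply
Algorithm \ref{alg:step} with the parameters $(h_{k+1},\rho_k,\rho_{k+1})$ for
$k=0,\ldots,n-1$.
Denote the counts by $\hat c_{R,k}$ and $\hat c_{F,k}$, and let $\hat c_{R,n}$ be
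the number of points in the layers $D_{-1},\ldots,D_2$ of the last pair.
\item[ii)] Let $v$ be the product of the piecewise linear interpolants, at the
nodes $t_k$, of the values
\[\hat v_{R,k}:=\tfrac14\hat c_{R,k}\rho_k^{d_R}
\quad\text{and}\quad
\hat v_{F,k}:=\frac{\min(\rho_k,\rho_{k+1})^{d_F+1}}
{h_{k+1}^{d_F}\sigma(h_{k+1},\rho_k)}\,\frac{\hat c_{F,k}}{\hat c_{R,k}},\]
where $\hat v_{F,n}:=\hat v_{F,n-1}$.
\item[iii)] If $\ell<\ell_{\max}$, update $\dd$ by Algorithm \ref{alg:refine} with
the tolerance $\eps_{\ell+1}$ and the functions $C(\,\cdot\,;v)$ and $E$.
\end{itemize}
Return $\dd$ and the boundary pairs from the last round.
\end{algo}

\subsection{The effect of one subdivision}

Fix a continuous weight $v>0$ and write $C=C(\,\cdot\,;v)$.
The notation $X\lesssim Y$ means $X\le KY$ with a constant $K>0$ that depends only
on $L$, $P$, $T$, $d_R$, $d_F$, $\min v$ and $\max v$.
Our competitor is the last coarsest index
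\[j_*:=\max\{j\in[0,n]:h_j=\hmax\}.\]
Since all ratios of entries are powers of $2$, it satisfies
\begin{equation}\label{eq:descent}
j_*=n\quad\text{or}\quad h_{j_*+1}\le h_{j_*}/2.
\end{equation}

Both $E$ and $C$ involve sums of the form
$S_{u,q}(\dd):=\sum_{k=1}^nu(t_{k-1})q(h_{k-1},h_k)$.
When subdividing at $j$, we abbreviate $(a,b,c):=(h_{j-1},h_j,h_{j+1})$ and
$\tau:=t_j-b/2$. Then
\begin{equation}\label{eq:local}
\begin{aligned}
\Delta S_{u,q}(\dd;j)={}&u(t_{j-1})\big[q(a,\tfrac b2)-q(a,b)\big]
+u(\tau)\,q(\tfrac b2,\tfrac b2)\\
&+u(t_j)\big[q(\tfrac b2,c)-q(b,c)\big].
\end{aligned}
\end{equation}
Here the first two terms are absent if $j=0$, and the third is absent if $j=n$.
Statements about absent terms are to be ignored below.

We begin with the error.

\begin{lemma}\label{lem:error}
For all $\dd\in\aleph$ and $j\in[0,n]$, we have
\[E(\dd)\lesssim\hmax,\qquad
-\Delta E(\dd;j)\lesssim h_j\hmax,\qquad
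\hmax^2\lesssim-\Delta E(\dd;j_*).\]
\end{lemma}

\begin{proof}
Inserting $\rho_k=2LPh_k^2$ and $w(t_k)(e^{Lh_k}-1)=L\int_{t_{k-1}}^{t_k}w$ gives
\[\frac{E(\dd)}{LP}=w(0)h_0^2+\sum_{k=1}^nh_k\int_{t_{k-1}}^{t_k}w+S_{w,\eta}(\dd),\]
where
\[\eta(x,y):=g(Ly)x^2+e^{-Ly}y^2\mathbf{1}_{x<y},\qquad
g(s):=(1+s)^2e^{-s}\cdot\frac{e^s-1}{s}.\]
Both factors of $g$ are positive, smooth and increasing on $[0,\frac14]$, and
$g(s)\le(1+s)^2$.
In particular, $E(\dd)\lesssim\sum_{k=0}^nh_k^2\le(\frac1{4L}+T)\hmax$, which is the
first claim.

By \eqref{eq:local}, we have
\[-\frac{\Delta E(\dd;j)}{LP}
=\mu+w(t_{j-1})\big[\eta(a,b)-\eta(a,\tfrac b2)\big]
+w(t_j)\big[\eta(b,c)-\eta(\tfrac b2,c)\big],\]
where $\mu=\frac34w(0)b^2$ if $j=0$, and otherwise
\[\mu=\frac b2\int_{t_{j-1}}^{t_j}w-\frac{b^2}4w(\tau)g(\tfrac{Lb}2).\]
We look at the three contributions in turn.
\begin{itemize}
\item[i)] By convexity, the integral is at least $bw(\tau)$.
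Since $w\ge1$ and $g(\frac{Lb}2)\le(\frac98)^2<\frac32$, we have
$b^2/8\le\mu\lesssim b^2$ for every $j$.
\item[ii)] The first bracket is nonnegative, because $\eta(a,\cdot)$ increases on
$(0,\frac1{4L}]$.
It is $\lesssim a^2b+b^2$, because $g$ is Lipschitz on $[0,\frac14]$.
\item[iii)] The second bracket equals
$\frac34g(Lc)b^2-e^{-Lc}c^2\mathbf{1}_{b/2<c\le b}$.
It is $\lesssim b^2$, and by \eqref{eq:descent} it is nonnegative for $j=j_*$.
\end{itemize}
As $a,b\le\hmax\le\frac1{4L}$, the upper bounds add up to the second claim.
The lower bounds add up to the third.
\end{proof}

Next we show that, up to a constant, subdividing at $j_*$ costs no more than
subdividing at a finest index.

\begin{lemma}\label{lem:cost}
Let $p:=2d_R+d_F$. For all $\dd\in\aleph$ and all $k$ with $h_k=\hmin$, we have
\[\Delta C(\dd;j_*)\lesssim\hmin^{-p}\lesssim\Delta C(\dd;k).\]
\end{lemma}

\begin{proof}
Inserting $\rho_i=2LPh_i^2$ gives $C=(2LP)^{-d_R-d_F}S_{v,\gamma}$ with
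\[\gamma(x,y):=\theta(Ly)\cdot\begin{cases}
x^{-p}(y/x)^{d_F},&x\le y,\\
y^{-p}(y/x)^{2d_R-2},&x\ge y.
\end{cases}\]
On $[0,\frac14]$, the function $\theta$ increases and takes values in $[7,10]$.
We apply \eqref{eq:local} twice.

Let $j=j_*$. Since $d_R\ge1$, we have $0<\gamma(x,y)\le10y^{-p}\lesssim\hmin^{-p}$
whenever $x\ge y\ge\hmin/2$.
This bounds the second term in \eqref{eq:local}, the third term by
\eqref{eq:descent}, and the first term if $a\ge b/2$.
If $a<b/2$, then the first term is nonpositive, because $\gamma(a,\cdot)$ increases
on $[a,\frac1{4L}]$.

Let $j=k$, so that $b=\hmin\le a,c$. Then
\begin{gather*}
\gamma(a,\tfrac b2)\ge\tfrac7{10}\,2^{d_F+2}\gamma(a,b)\ge\gamma(a,b),\qquad
\gamma(\tfrac b2,\tfrac b2)\ge b^{-p},\\
\gamma(\tfrac b2,c)-\gamma(b,c)=(4^{d_R+d_F}-1)\gamma(b,c)\ge b^{-p}.
\end{gather*}
So the first term in \eqref{eq:local} is nonnegative, and each of the other two is
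at least $b^{-p}\min v$.
At least one of these two is present, as $n\ge1$.
\end{proof}

\subsection{The termination theorem}

The two lemmas yield a lower bound on the step sizes.

\begin{proposition}\label{prop:refine}
Let $v:[0,T]\to(0,\infty)$ be continuous.
There is $c_0>0$, depending only on $L$, $P$, $T$, $d_R$, $d_F$, $\min v$ and
$\max v$, such that for every $\eps>0$ and every starting mesh $\dd^{(0)}\in\aleph$,
Algorithm \ref{alg:refine} with the functions $C(\,\cdot\,;v)$ and $E$ returns a
$\dd\in\aleph$ with $E(\dd)\le\eps$ after at most
\[\frac T\lambda+\log_2\frac1{4L\lambda}\]
iterations, where $\lambda:=\min(\hmin(\dd^{(0)}),c_0\eps)$.
\end{proposition}

\begin{proof}
Consider a critical iteration with current mesh $\dd$ and selected index $k$.
Lemma \ref{lem:cost} shows that $\Delta C(\dd;k)>0$, so Lemma \ref{lem:scheme}c)
applies.
With Lemmas \ref{lem:error} and \ref{lem:cost}, it gives
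\[\hmax^2\lesssim-\Delta E(\dd;j_*)
\le\frac{\Delta C(\dd;j_*)}{\Delta C(\dd;k)}\,\big(-\Delta E(\dd;k)\big)
\lesssim\hmin\hmax.\]
Hence $\eps<E(\dd)\lesssim\hmax\lesssim\hmin$.
In other words, there is a constant $c_0>0$ such that $\hmin\ge2c_0\eps$ at the
start of every critical iteration.
By Lemma \ref{lem:scheme}a), we have $\hmin\ge\lambda$ throughout the run, and
Lemma \ref{lem:scheme}b) bounds its length.
The loop can only end with $E(\dd)\le\eps$.
\end{proof}

We arrive at \cite[Theorem 6.7]{RW}.

\begin{theorem}\label{thm:main}
Let the standing assumptions of Section \ref{sec:reach} hold, and let $d_R\ge1$.
For every integer $\ell_{\max}\ge1$ and all
$\eps_1>\cdots>\eps_{\ell_{\max}}>0$, Algorithm \ref{alg:main} stops after finitely
many steps.
Its output is a discretization $\dd\in\aleph$ with $E(\dd)\le\eps_{\ell_{\max}}$,
together with the boundary pairs $\tr_{\rho_k}(\mc{R}^F_\dd(k))$, $k\in[0,n]$, of
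the chain-connected sets from \eqref{eq:recursion}.
\end{theorem}

\begin{proof}
The initial mesh is in $\aleph$.
Suppose that round $\ell$ starts with $\dd\in\aleph$.
By Lemma \ref{lem:connected} and Proposition \ref{prop:step}, step i) handles only
finite sets, computes the pairs $\tr_{\rho_k}(\mc{R}^F_\dd(k))$, and produces
positive counts.
Hence the weight $v$ in step ii) is continuous and positive.
If $\ell<\ell_{\max}$, then by Proposition \ref{prop:refine}, step iii) ends with a
mesh in $\aleph$ that satisfies $E\le\eps_{\ell+1}$.
Induction over the rounds completes the proof.
\end{proof}

\section{Conclusion}

The greedy rule of Rieger and Wawryk bisects a finest step only when all step
sizes are comparable, and a single comparison with the last coarsest step shows
this.
Termination follows by counting, with $O(1/\eps)$ subdivisions for a fixed weight
$v$ and a fixed starting mesh.

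The constant in this bound depends on $v$, which Algorithm \ref{alg:main}
recomputes in every round, and we have not bounded it uniformly over the rounds.
The problem raised in \cite{RW}, of proving performance bounds that explain the
speed-up observed in experiments, is therefore not settled here.

\end{document}
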